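\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{On the Sharp Range of Exactness of Convex Models\\ for Energy-efficient Train Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the exactness of convex models for energy-efficient train control with a prescribed journey time, the full Davis resistance, regenerative braking, and power limits in both traction and braking. The relaxation analysed by Lu, Feng and Wu can fail to be exact. We strengthen it by a backward pass over the speed limits and one further second-order cone per segment. Under explicit conditions on the data, which for their train allow gradients of $\pm15\%$, the new model has a unique optimal solution and is exact for every journey time from the shortest possible one up to the time at which the marginal energy saving falls to $BV^2/(3\eta_t)$. Here $B$ is the linear Davis coefficient, $V$ the highest speed limit and $\eta_t$ the traction efficiency. Without the new cone the sharp threshold is $BV^2/\eta_t$. The constant $1/3$ is best possible: with any smaller constant, the train control problem is NP-hard on the corresponding range of journey times.
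\end{abstract}

\section{Introduction}
In energy-efficient train control (EETC) one is given a line, a train and a journey time, and seeks the speed trajectory that uses the least energy. Work on this problem is usually sorted into indirect and direct methods.

Indirect methods start from Pontryagin's maximum principle and read the driving regime from an adjoint variable \cite{Khm,How,Alb}. Direct methods discretize the journey and solve the resulting program. They certify global optimality when this program has an exact convex relaxation. Convex relaxations have been used for race cars \cite{Ebb} and for trains \cite{Jib,FWL,Xiao}. Exactness results were given by Moehle \cite{Moe} for an energy-limited vehicle, and by Heuts and Donkers \cite{HD} for a class of power networks that includes an eco-driving model with no resistance term linear in speed. Ardizzoni, Consolini, Laurini and Locatelli \cite{ACLL,CLL} treated a weighted sum of time and energy under a traction power limit.

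The closest work is that of Lu, Feng and Wu \cite{LFW}. Their non-convex ``\textbf{Model A}'' has a prescribed journey time, the full Davis resistance, regenerative braking and two power limits. Their Theorem~1 asserts that its relaxation, ``\textbf{Model B}'', is exact, with no restriction on the journey time or on the gradients after the first segment. We show that exactness fails in this generality, for two separate reasons: the linear Davis term and the braking power limit. We then construct a stronger relaxation, ``\textbf{Model C}'', and prove that it is exact on a range of journey times that can be computed in advance. Unless $\mathrm P=\mathrm{NP}$, no model solvable in polynomial time can improve the constant that defines this range.

Section~\ref{sec:models} sets out the models. Section~\ref{sec:exact} states and proves the exactness theorem. Section~\ref{sec:sharp} verifies its sharpness on tracks with steep gradients, and Section~\ref{sec:concl} concludes.

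\section{The EETC Models}\label{sec:models}

\subsection{The non-convex EETC model}
We use the model of \cite{FWL,LFW}. The line has $N$ segments of length $\Delta d$, and segment $i$ rises by $\Delta H_i$. The train has mass $M$ and resistance $A+Bv+Cv^2$, where $B,C\ge0$. Its effort limits are $\bar F_t,\bar F_b>0$, its power limits are $P_t,P_b>0$, and its efficiencies are $\eta_t,\eta_b\in(0,1]$. The subscripts stand for traction and braking. Put
\[
m=\frac{M}{2\Delta d},\qquad a_i=A+\frac{Mg\Delta H_i}{\Delta d},\qquad u_t=\frac{P_t}{\bar F_t},\qquad u_b=\frac{P_b}{\bar F_b}.
\]
The power limits take over from the effort limits above the base speeds $u_t$ and $u_b$. The speed limits $V_1,\dots,V_N>0$ are arbitrary, and $V=\max_iV_i$. A stop at the end is modelled by a small $V_N$.

A \emph{run} is a choice of speeds and efforts with $v_0=0$ and, for $i=1,\dots,N$,
\begin{gather}
0<v_i\le V_i,\qquad F_i=m(v_i^2-v_{i-1}^2)+a_i+Bv_i+Cv_i^2,\label{eq:A1}\\
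-\min\{\bar F_b,P_b/v_i\}\le F_i\le\min\{\bar F_t,P_t/v_i\}.\label{eq:A2}
\end{gather}
Its net energy and its duration are
\[
E=\Delta d\sum_{i=1}^N\phi(F_i),\qquad t=\Delta d\sum_{i=1}^N\frac1{v_i},\qquad\text{where }\phi(F)=\max\{F/\eta_t,\ \eta_bF\}.
\]
\textbf{Model A} minimizes $E$ over the runs with $t=T$.

\subsection{The relaxed EETC models}
Let $\alpha_i$ and $\beta_i$ stand for $1/v_i$ and $v_i^2$, with $\beta_0=0$, and write $t=\Delta d\sum_i\alpha_i$. \textbf{Model B} minimizes $E$ subject to $t=T$ and, for $i=1,\dots,N$,
\begin{gather}
v_i>0,\qquad \alpha_i\ge1/v_i,\qquad v_i^2\le\beta_i\le V_i^2,\label{eq:B1}\\
F_i=R_i,\qquad\text{where } R_i=m(\beta_i-\beta_{i-1})+a_i+Bv_i+C\beta_i,\label{eq:B2}\\
-\bar F_b\le F_i\le\bar F_t,\qquad -P_b\alpha_i\le F_i\le P_t\alpha_i.\label{eq:B3}
\end{gather}
We call the triple $(\alpha_i,v_i,\beta_i)$ \emph{tight} if it equals $(1/v_i,v_i,v_i^2)$. We identify runs with the solutions of \eqref{eq:B1}--\eqref{eq:B3} whose triples are all tight. In \cite{LFW} the last inequality $v_N^2\le\beta_N$ is assumed to be strict; see Remark~\ref{rem:source}.

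We strengthen Model B in two steps. For the first, suppose that $a_i>-\bar F_b$ for all $i$ and $\bar F_b\Delta d\le Mu_b^2$. Both conditions are among the assumptions of Section~\ref{sec:exact}. For $u>0$ let
\[
b(u)=\min\{\bar F_b,P_b/u\},\qquad \Psi_i(u)=(m+C)u^2+Bu+a_i+b(u),
\]
and define
\begin{equation}\label{eq:U}
U_N=V_N,\qquad U_{i-1}=\min\Big\{V_{i-1},\sqrt{\Psi_i(U_i)/m}\Big\}\quad(i=N,\dots,2).
\end{equation}
\textbf{Model B$^+$} is Model B with $U_i$ in place of $V_i$. \textbf{Model C} is Model B$^+$ with the further constraints
\begin{equation}\label{eq:cone}
\begin{pmatrix}U_i\alpha_i-1&U_i-v_i\\ U_i-v_i&U_iv_i-\beta_i\end{pmatrix}\succeq0\qquad(i=1,\dots,N).
\end{equation}

Both devices have precedents. The recursion \eqref{eq:U} computes the usual braking curve, and bound tightening is used for a speed planning relaxation in \cite{CLL}. The matrix in \eqref{eq:cone} is a localizing matrix from the classical moment problem \cite{KS}, written for the functions $1/v,1,v,v^2$ on $(0,U_i]$.

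\subsection{Analysis of convexity and validity of the added constraints}
A symmetric $2\times2$ matrix with diagonal entries $x,y$ and off-diagonal entry $z$ is positive semidefinite if and only if $\sqrt{(x-y)^2+4z^2}\le x+y$. Thus Model C, like Model B, is a second-order cone program of size $O(N)$. The next lemma shows that it is a relaxation of Model A.

\begin{lemma}\label{lem:valid}
The numbers $U_i$ are well defined and positive. Every run satisfies $v_i\le U_i$. Every tight triple with $0<v_i\le U_i$ satisfies \eqref{eq:cone}.
\end{lemma}
\begin{proof}
The condition $\bar F_b\Delta d\le Mu_b^2$ is equivalent to $P_b\le2mu_b^3$. Hence
\begin{equation}\label{eq:mono}
u\mapsto mu^2+P_b/u\quad\text{is increasing on }[u_b,\infty).
\end{equation}
So $\Psi_i$ is increasing on $(0,\infty)$, and $\Psi_i\ge a_i+\bar F_b>0$. The left inequality in \eqref{eq:A2} reads $mv_{i-1}^2\le\Psi_i(v_i)$, and backward induction gives $v_i\le U_i$. At a tight triple, the matrix in \eqref{eq:cone} is $(U_i/v_i-1)(1,v_i)^{\mathsf T}(1,v_i)$.
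\end{proof}

\section{Proof of Exactness of Relaxations}\label{sec:exact}
We call a relaxed model \emph{exact at $T$} if it is infeasible, or if it has exactly one optimal solution and this solution is a run. In the first case Model A is infeasible too. In the second, the run is the unique optimal solution of Model A.

For a price of time $\lambda>0$, let $T^*(\lambda)$ be the longest duration of a run that minimizes $E+\lambda t$ among all runs. Informally, it is the journey time at which one more unit of time saves $\lambda$ units of energy. Let $G=\max\{0,-a_1,\dots,-a_N\}$ and
\begin{equation}\label{eq:thresholds}
\lambda_{\rm C}=\frac{B}{\eta_t}\min\Big\{\frac{V^2}{3},\frac GC\Big\},\qquad
\lambda_{\rm B}=\frac{B}{\eta_t}\min\Big\{V^2,\frac GC\Big\},
\end{equation}
where $G/C$ means $+\infty$ if $C=0$.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:1} and~\ref{as:2} below hold.
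\begin{enumerate}
\item[(i)] If $\lambda_0>0$ and $\lambda_0\ge\lambda_{\rm C}$, then Model C is exact at every $T\le T^*(\lambda_0)$. Moreover, $T^*(\lambda_0)$ is the duration of the unique minimizer of $E+\lambda_0t$ under the constraints of Model C other than $t=T$.
\item[(ii)] If $\lambda_{\rm C}=0$ and $a_1\ge0$, then Model C is exact at every $T$.
\item[(iii)] Statements (i) and (ii) hold for Model B$^+$ with $\lambda_{\rm B}$ in place of $\lambda_{\rm C}$.
\end{enumerate}
\end{theorem}

The assumptions involve the data only.

\begin{assumption}\label{as:1}
For all $i$, $\ -\bar F_b<a_i<\bar F_t-Bu_t-Cu_t^2$.
\end{assumption}
That is, on every segment the brakes can hold the train at low speed, and full traction can accelerate it at base speed.

\begin{assumption}\label{as:2}
We have $\bar F_b\Delta d\le Mu_b^2$ and $BV^2\le P_b$, and for all $i$,
\[
-P_b(C+B/V)\le Ba_i\le P_t(C+B/V)-B^2V .
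\]
\end{assumption}

\begin{remark}
The train in Table~1 of \cite{LFW} has $M=144$~t, $\bar F_t=\bar F_b=230.81$~kN, $P_t=P_b=2520$~kW, $\eta_t=0.9$, $A\approx3.0$~kN, $B\approx72.6$~N\,s/m and $C\approx9.03$~N\,s$^2$/m$^2$. It satisfies both assumptions on every line with gradients within $\pm15\%$, $V\le600$~km/h and $\Delta d\le74$~m. For $V=100$~km/h we get $\lambda_{\rm C}<21$~kW. So the theorem covers every timetable in which one more second would save at least $21$~kJ. In the classical relation $\eta_t\lambda=Bv^2+2Cv^3$ for speed holding, this price corresponds to about $32$~km/h.
\end{remark}

We treat both models at once. Put $(\gamma,\lambda_*)=(1/3,\lambda_{\rm C})$ for Model C and $(\gamma,\lambda_*)=(1,\lambda_{\rm B})$ for Model B$^+$. We use the following notation.
\begin{itemize}
\item $S_i$ is the convex set of triples that satisfy \eqref{eq:B1} with $U_i$ in place of $V_i$ and, for Model C, also \eqref{eq:cone}.
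\item $\mathcal R$ is the convex set of points with $(\alpha_i,v_i,\beta_i)\in S_i$ that satisfy \eqref{eq:B3} and the \emph{inequalities} $F_i\ge R_i$. No journey time is prescribed.
\end{itemize}
By Lemma~\ref{lem:valid}, $\mathcal R$ contains every run. Runs exist, because by Assumption~\ref{as:1} every sufficiently small constant speed gives one. The function $E$ is bounded on $\mathcal R$. Each set $\mathcal R\cap\{t\le T\}$ is compact, and the runs in it form a closed subset. So for $\lambda>0$ the function $E+\lambda t$ attains its minimum on $\mathcal R$ and on the set of runs, and $T^*(\lambda)$ is well defined. Adding the optimality inequalities for two prices shows that $T^*$ is non-increasing.

Theorem~\ref{thm:main} will follow from the next statement.

\begin{proposition}\label{prop}
Let $\rho\in\{0,1\}$, $\lambda>0$ and $\lambda\ge\rho\lambda_*$. Suppose that $x$ minimizes $\rho E+\lambda t$ on $\mathcal R$, and that no point of $\mathcal R$ has the same $t$ and a smaller $E$. Then $x$ is a run.
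\end{proposition}

Part~1 describes the multipliers at a triple that is not tight. Part~2 shows that in traction such multipliers would persist forwards beyond the last segment. Part~3 shows that in braking they would persist backwards to the start, where the train is at rest. The bound on $\lambda$ excludes the remaining case in Part~4.

We use the multiplier rule of convex programming in the following form \cite[Sections 21 and 28]{Roc}. Let $x$ minimize a convex function $f_0$ on a convex set subject to finitely many affine inequalities $f_k\le0$. Then $x$ minimizes $\rho f_0+\sum_k y_kf_k$ on that set for some $\rho\in\{0,1\}$ and $y_k\ge0$, not all zero, with $y_kf_k(x)=0$. If some point of the set satisfies all the inequalities strictly, then $\rho=1$.

\subsection{Proof of exactness: Part 1}
Let $x$ minimize $\rho E+\lambda t$ on $\mathcal R$, where $\rho\in\{0,1\}$. In this part we only need $\lambda\ge0$. Put $c_t=\rho/\eta_t$ and $c_b=\rho\eta_b$, so that $0\le c_b\le c_t$.

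The inequalities $R_i\le F_i$, $F_i\le P_t\alpha_i$ and $-F_i\le P_b\alpha_i$ all hold strictly when the triples are tight with a small constant speed and $F_i=\bar F_t$. They therefore have multipliers $p_i,\mu_i,\nu_i\ge0$, in this order, for the objective $\sum_i(\rho\phi(F_i)+\lambda\alpha_i)$. The sequence $p_i$ is the discrete counterpart of the adjoint variable in \cite{Khm,How,Alb}. Set
\[
p_{N+1}=0,\qquad \sigma_i=\lambda-P_t\mu_i-P_b\nu_i,\qquad \kappa_i=mp_{i+1}-(m+C)p_i .
\]
The Lagrangian separates, so that
\begin{align}
F_i&\ \text{ minimizes }\ \rho\phi(F)-(p_i-\mu_i+\nu_i)F\ \text{ on }[-\bar F_b,\bar F_t],\label{eq:minF}\\
(\alpha_i,v_i,\beta_i)&\ \text{ minimizes }\ \sigma_i\alpha+Bp_iv-\kappa_i\beta\ \text{ on }S_i.\label{eq:minS}
\end{align}
If $\mu_i>0$ then $F_i=P_t\alpha_i>0$, and if $\nu_i>0$ then $F_i=-P_b\alpha_i<0$. One-sided derivatives in \eqref{eq:minF} therefore give
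\begin{align}
F_i>0&\ \Rightarrow\ \mu_i\le p_i-c_t,& F_i<0&\ \Rightarrow\ \nu_i\le c_b-p_i,\label{eq:F1}\\
F_i<\bar F_t&\ \Rightarrow\ \mu_i\ge p_i-c_t,& F_i>-\bar F_b&\ \Rightarrow\ \nu_i\ge c_b-p_i.\label{eq:F2}
\end{align}
From \eqref{eq:F2} we obtain
\begin{equation}\label{eq:F3}
p_i>c_t\ \Rightarrow\ F_i=\min\{\bar F_t,P_t\alpha_i\},\qquad
p_i<c_b\ \Rightarrow\ F_i=-\min\{\bar F_b,P_b\alpha_i\}.
\end{equation}
The two quantities that we shall follow along the line are
\[
X_i=Bp_i\beta_i-\lambda+P_t(p_i-c_t),\qquad Y_i=Bp_i\beta_i-\lambda+P_b(c_b-p_i).
\]

\begin{lemma}\label{lem:neg}
If $\kappa_i<0$, then triple $i$ is tight and $Bp_i\beta_i<\lambda$. If in addition $\beta_i>u_t^2$, then $X_i<0$. If $\kappa_i<0$ and $\beta_i>u_b^2$, then $Y_i\le2\kappa_iv_i^3$.
\end{lemma}
\begin{proof}
Increasing $\alpha$ does not leave $S_i$, so $\sigma_i\ge0$. Comparison with $(1/v_i,v_i,v_i^2)\in S_i$ in \eqref{eq:minS} gives
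\[
\sigma_i(\alpha_i-1/v_i)-\kappa_i(\beta_i-v_i^2)\le0 .
\]
Both terms are non-negative, so both vanish. Thus $\beta_i=v_i^2$, and $v_i$ minimizes $\sigma_i/u+Bp_iu-\kappa_iu^2$ over $u\in(0,U_i]$. The derivative at $v_i$ is non-positive, which means that
\begin{equation}\label{eq:der}
Bp_i\beta_i-\sigma_i\le2\kappa_iv_i^3<0 .
\end{equation}
Hence $0\le Bp_i\beta_i<\sigma_i\le\lambda$, and $\sigma_i>0$ gives $\alpha_i=1/v_i$.

If $\beta_i>u_t^2$, then $F_i\le P_t/v_i<\bar F_t$. By \eqref{eq:F2}, $\sigma_i\le\lambda-P_t(p_i-c_t)$, that is, $X_i\le Bp_i\beta_i-\sigma_i$. In the same way $\beta_i>u_b^2$ gives $F_i>-\bar F_b$ and $Y_i\le Bp_i\beta_i-\sigma_i$. Now apply \eqref{eq:der}.
\end{proof}

The next lemma is the source of the constant $1/3$.

\begin{lemma}\label{lem:slack}
If triple $i$ is not tight, then $\sigma_i\le Bp_i\omega$ for some $\omega\in[0,\beta_i]$ with $\omega<\gamma V^2$. In this case also $\alpha_i>\beta_i^{-1/2}$.
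\end{lemma}
\begin{proof}
Omit the index $i$ and put $u=\sqrt\beta$. We have $\alpha\ge1/v\ge1/u$, and the two inequalities are not both equalities. So $\alpha>1/u$. Comparison with $(1/u,u,u^2)$ in \eqref{eq:minS} gives $\sigma(\alpha-1/u)\le Bp(u-v)$. It is therefore enough to find $\omega$ in the stated range with
\[
u-v\le\omega(\alpha-1/u).
\]
If $v=u$, take $\omega=0$. Let $v<u$. For Model B$^+$, the inequality $\alpha\ge1/v$ allows $\omega=uv<\beta\le V^2$. For Model C, evaluate the quadratic form \eqref{eq:cone} at the vector $(u,-1)$:
\[
0\le u^2(U\alpha-1)-2u(U-v)+Uv-u^2=Uu^2(\alpha-1/u)-(U+2u)(u-v).
\]
So we may take $\omega=Uu^2/(U+2u)\le\beta$. This expression is strictly increasing in $u$. By \eqref{eq:cone} we have $u^2\le Uv<Uu$, so $u<U$ and $\omega<U^2/3\le V^2/3$.
\end{proof}

\subsection{Proof of exactness: Part 2}
\begin{lemma}\label{lem:fwd}
There is no index $i\in\{1,\dots,N\}$ with $p_i\ge c_t$ and $(m+C)p_i>mc_t$ for which one of the following holds:
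\[
\text{\rm(a)}\ \ Bp_i\beta_i\ge\lambda;\qquad\qquad\text{\rm(b)}\ \ \beta_i>u_t^2\ \text{ and }\ X_i\ge0 .
\]
\end{lemma}
\begin{proof}
Suppose otherwise. Take the largest such $i$ and put $j=i+1$. In both cases $X_i\ge0$, and Lemma~\ref{lem:neg} gives $\kappa_i\ge0$. Thus
\[
mp_j\ge(m+C)p_i>mc_t\ge0 .
\]
Since $p_{N+1}=0$, we have $j\le N$. Also $p_j>c_t$, so $j$ satisfies the two conditions on $p$. Complementary slackness and \eqref{eq:F3} give $R_j=F_j=\min\{\bar F_t,P_t\alpha_j\}$.

Suppose that $\beta_j\le u_t^2$. Then $\alpha_j\ge1/u_t$, so $F_j=\bar F_t$. By Assumption~\ref{as:1},
\[
m(\beta_j-\beta_i)=\bar F_t-a_j-Bv_j-C\beta_j>0 .
\]
Hence $\beta_i<u_t^2$, and it is (a) that holds at $i$. As $p_j\ge p_i$ and $\beta_j>\beta_i$, (a) holds at $j$.

Suppose that $\beta_j>u_t^2$. Then $V>u_t$ and $\alpha_j\ge1/V$, so $F_j\ge P_t/V$. By Assumption~\ref{as:2},
\begin{align*}
m(X_j-X_i)&=mp_j(P_t+B\beta_j)-mp_i(P_t+B\beta_i)\\
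&\ge p_i\big[CP_t+B\big((m+C)\beta_j-m\beta_i\big)\big]
=p_i\big[CP_t+B(F_j-a_j-Bv_j)\big]\ge0 .
\end{align*}
So (b) holds at $j$. Either way we contradict the choice of $i$.
\end{proof}

\subsection{Proof of exactness: Part 3}
\begin{lemma}\label{lem:bwd}
There is no index $i\in\{1,\dots,N\}$ with $p_i<c_b$, $\beta_i\ge u_b^2$ and $Y_i\ge0$.
\end{lemma}
\begin{proof}
Suppose otherwise. Take the smallest such $i$, and put $j=i-1$ and $u=\sqrt{\beta_i}\in[u_b,V]$. Since $\alpha_i\ge1/u$, \eqref{eq:F3} gives $R_i\le F_i\le-P_b/u$. Hence
\begin{equation}\label{eq:back}
m\beta_j-(m+C)\beta_i\ge a_i+P_b/u .
\end{equation}
By \eqref{eq:mono} and Assumption~\ref{as:1}, it follows that $m\beta_j\ge mu_b^2+\bar F_b+a_i>mu_b^2$. Since $\beta_0=0$, we have $j\ge1$.

The relation $(m+C)p_j=mp_i-\kappa_j$ gives the identity
\[
(m+C)(Y_j-Y_i)=p_i\big[CP_b+B\big(m\beta_j-(m+C)\beta_i\big)\big]+\kappa_j(P_b-B\beta_j).
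\]
The square bracket is non-negative by \eqref{eq:back} and Assumption~\ref{as:2}. As $p_i\ge0$ and $Y_i\ge0$,
\begin{equation}\label{eq:Y}
(m+C)Y_j\ge\kappa_j(P_b-B\beta_j).
\end{equation}
If $\kappa_j<0$, then Lemma~\ref{lem:neg} and \eqref{eq:Y} give $v_j>u_b$ and $\kappa_jP_b\le2(m+C)\kappa_jv_j^3$. This implies $P_b>2mu_b^3$, contrary to the first condition of Assumption~\ref{as:2}. So $\kappa_j\ge0$. Then $p_j\le p_i<c_b$, and $Y_j\ge0$ by \eqref{eq:Y} and $BV^2\le P_b$. This contradicts the choice of $i$.
\end{proof}

\subsection{Proof of exactness: Part 4}
\begin{proof}[Proof of Proposition~\ref{prop}]
\emph{Step 1: if $\nu_i>0$, then $\sigma_i>Bp_i\beta_i$.}
Here $\mu_i=0$ and $P_b\alpha_i=-F_i\le\bar F_b$, so $\beta_i\ge\alpha_i^{-2}\ge u_b^2$. By \eqref{eq:F1}, $p_i<c_b$ and $\sigma_i\ge\lambda-P_b(c_b-p_i)=Bp_i\beta_i-Y_i$. Lemma~\ref{lem:bwd} gives $Y_i<0$.

\emph{Step 2: every number $\omega$ as in Lemma~\ref{lem:slack} satisfies $c_tB\omega<\lambda$.}
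This is clear if $c_tB=0$ or $\lambda\ge c_tB\gamma V^2$. Otherwise, by \eqref{eq:thresholds}, we have $c_tB>0$, $C>0$ and $\lambda\ge c_tBG/C$. It then suffices to show that $c_tB\beta_k<\lambda$ for all $k$. At the first index $k$ where this fails, $\beta_k>\beta_{k-1}$ and $C\beta_k\ge G\ge-a_k$. Hence $F_k\ge R_k>0$, and $p_k\ge c_t>0$ by \eqref{eq:F1}. So $(m+C)p_k>mc_t$ and $Bp_k\beta_k\ge\lambda$, contrary to Lemma~\ref{lem:fwd}.

\emph{Step 3: all triples are tight.}
Suppose that triple $i$ is not, and take $\omega$ from Lemma~\ref{lem:slack}. Then $\sigma_i\le Bp_i\omega\le Bp_i\beta_i$, so $\nu_i=0$ by Step~1.

If $\mu_i=0$, then $\lambda=\sigma_i\le Bp_i\omega$. Step~2 gives $p_i>c_t$, and case (a) of Lemma~\ref{lem:fwd} occurs.

If $\mu_i>0$, then $P_t\alpha_i=F_i\le\bar F_t$, so $\beta_i>\alpha_i^{-2}\ge u_t^2$. By \eqref{eq:F1}, $p_i>c_t$ and $\sigma_i\ge\lambda-P_t(p_i-c_t)=Bp_i\beta_i-X_i$. Thus $X_i\ge0$, and case (b) occurs. Both cases are impossible.

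\emph{Step 4: $F_i=R_i$ for all $i$.}
Suppose that $F_i>R_i$. Then $p_i=0$, so $\kappa_i\ge0$, and $\mu_i=0$ by \eqref{eq:F1}. We have $\sigma_i>0$, by Step~1 if $\nu_i>0$ and because $\sigma_i=\lambda$ otherwise. So $\sigma_i/u-\kappa_iu^2$ is strictly decreasing in $u$, and \eqref{eq:minS} together with Step~3 forces $v_i=U_i$. Therefore
\[
R_i=\Psi_i(U_i)-m\beta_{i-1}-b(U_i)\ge-b(U_i),
\]
by \eqref{eq:U} if $i\ge2$, and by $\Psi_1>0$ if $i=1$. Replacing $F_i$ by $R_i$ thus gives a point of $\mathcal R$ with the same $t$ and a smaller $E$. This is excluded by hypothesis.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The midpoint of two distinct runs is not a run, because $v\mapsto v^2$ is strictly convex. So a convex subset of $\mathcal R$ that consists of runs has at most one point.

Let $\lambda_0>0$ and $\lambda_0\ge\lambda_*$. By Proposition~\ref{prop}, all minimizers of $E+\lambda_0t$ on $\mathcal R$ are runs. Hence there is exactly one, $x_0$. It is also the only minimizer among runs, so $t(x_0)=T^*(\lambda_0)$. This proves the second sentence of (i), for both models.

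Now let $T$ be as in (i) or (ii), and let the relaxed model be feasible. Let $x$ be any minimizer of $E$ on the non-empty compact set $\mathcal R\cap\{t\le T\}$. We claim that $x$ is a run and $t(x)=T$. By the multiplier rule, $x$ minimizes $\rho E+\lambda t$ on $\mathcal R$ for some $\rho\in\{0,1\}$ and $\lambda\ge0$, not both zero, with $\lambda(t(x)-T)=0$. If $\lambda>0$ and $\lambda\ge\rho\lambda_*$, the claim follows from Proposition~\ref{prop}.

In (i), it remains to treat $\rho=1$ and $\lambda<\lambda_0$. Since $t(x)\le T\le t(x_0)$,
\[
E(x)+\lambda_0t(x)\le E(x_0)+\lambda t(x_0)+(\lambda_0-\lambda)t(x)\le E(x_0)+\lambda_0t(x_0).
\]
So $x=x_0$ and $t(x)=T$.

In (ii), it remains to treat $\rho=1$ and $\lambda=0$. Take the multipliers of Part~1. Since $a_1\ge0$, we have $F_1\ge R_1>0$, so $p_1\ge c_t>0$ by \eqref{eq:F1}. Lemma~\ref{lem:neg} with $\lambda=0$ shows that $\kappa_i\ge0$ for every $i$. Then $p_{N+1}\ge p_1>0$, so this case does not occur.

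The claim is proved, and it follows that $x$ is unique. The feasible set of the relaxed model contains $x$ and lies in $\mathcal R\cap\{t\le T\}$. So $x$ is its unique optimal solution.
\end{proof}

\section{Verification of sharpness on cases with steep gradients}\label{sec:sharp}

\begin{theorem}\label{thm:sharp}
Let $0<\theta<1$. The following statements hold among instances that satisfy Assumptions~\ref{as:1} and~\ref{as:2}, with $\Delta H_1=0$ and $\bar F_t=\bar F_b$.
\begin{enumerate}
\item[(i)] There is an instance with $T\le T^*(\theta\lambda_{\rm B})$ on which Models B and B$^+$ have a smaller optimal value than Model A.
\item[(ii)] There is an instance with $B=0$ on which Model B is feasible and Model A is not.
\item[(iii)] There is a fixed train for which it is NP-hard to decide whether the optimal value of Model A is at most a given rational number, even if $T\le T^*(\theta\lambda_{\rm C})$. Unless $\mathrm P=\mathrm{NP}$, the optimal value of these instances cannot be computed to within $2^{-k}$ in time polynomial in $k$ and the input length.
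\end{enumerate}
\end{theorem}

Throughout this section $\Delta d=1$, $A=0$ and $\eta_t=1$, and we describe the track by the numbers $a_i$. In (i) and (iii) we take $C=0$ and $V\le2$, and the $a_i$ are bounded in terms of $m$ and $B$. There we set $\bar F_t=\bar F_b=ML^2$ and $P_t=P_b=ML^3$, where $L$ is large and depends only on $m$ and $B$. Then $u_t=u_b=L$, both assumptions hold, $U_i=V_i$, and the effort and power limits are never reached. We shall use the identity
\begin{equation}\label{eq:ell}
\frac wx+(w+2)x-x^2=2w+1+\ell(x),\qquad \ell(x)=\frac{(x-1)^2(w-x)}{x}.
\end{equation}

\subsection{A single valley}
We prove (i). Let $w\ge3$ and $1<V\le2$. Take $N=3$, $m=B=w+3$ and $\eta_b=(w+2)/(w+3)$. Let the speed limits be $(\frac12,V,\frac12)$, and let $(a_1,a_2,a_3)=(0,-6m,6m)$. Every solution of \eqref{eq:B1}--\eqref{eq:B2} has $F_1>0$, $F_2<0$ and $F_3>0$. Since $m(1-\eta_b)=1$,
\begin{equation}\label{eq:valley}
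E=6+(\beta_1+Bv_1)+\big((w+2)v_2-\beta_2\big)+B(\beta_3+v_3).
\end{equation}
For a run, $E+wt$ is thus a constant plus
\[
\big(v_1^2+Bv_1+w/v_1\big)+\ell(v_2)+\big(Bv_3^2+Bv_3+w/v_3\big).
\]
The first and last terms are strictly convex, with derivatives $4-3w<0$ and $6-2w\le0$ at $\frac12$. On $(0,V]$ the function $\ell$ is non-negative and vanishes only at $1$. So $v=(\frac12,1,\frac12)$ is the only run that minimizes $E+wt$. It follows that $T^*(w)=5$ and that this run solves Model A for $T=5$.

In Models B and B$^+$ we may raise $\beta_2$ from $1$ to $V^2$ and keep all $v_i$ and $\alpha_i$. By \eqref{eq:valley} this lowers $E$ by $V^2-1$. For large $w$ and $V$ close to $1$ we have $\theta\lambda_{\rm B}=\theta(w+3)V^2\le w$, so $T\le T^*(\theta\lambda_{\rm B})$. \qed

For a numerical example take $w=3$ and $V^2=3/2$. Model A has value $71/4$, and Model B has value at most $69/4$. Here $\lambda_{\rm C}=3$, so Model C is exact by Theorem~\ref{thm:main}.

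\subsection{A long descent}
We prove (ii). Take $m=24$, $B=0$, $C=1$, $\bar F_t=\bar F_b=12$, $P_t=P_b=6$ and any $\eta_b$. Let $a_1=0$ and $a_i=-7$ for $i\ge2$. Let $V_i=3/2$ for $i<N$ and $V_N=1$. Both assumptions hold. Since $\Psi_i(1)=m$ for $i\ge2$, all $U_i$ equal $1$. By Lemma~\ref{lem:valid}, every run has $t\ge N$.

In Model B choose
\[
\beta_i=\min\Big\{\frac i{16},\ \frac94,\ 1+\frac{N-i}{16}\Big\},\quad v_i=\sqrt{\beta_i},\quad F_i=R_i,\quad \alpha_i=\max\Big\{\frac1{v_i},\frac{|F_i|}6\Big\}.
\]
Then $|F_i|\le17/2$, so \eqref{eq:B1}--\eqref{eq:B3} hold. All $\alpha_i$ are at most $4$. Outside a bounded number of segments, $F_i=-19/4$ and $\alpha_i=19/24$. Hence $t=19N/24+O(1)$, which is less than $N$ for large $N$. Take this value as $T$. \qed

The same point satisfies \eqref{eq:cone} with $V_i$ in place of $U_i$. So the backward pass \eqref{eq:U} cannot be left out of Theorem~\ref{thm:main}.

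\begin{remark}\label{rem:source}
Both examples survive if $v_N^2<\beta_N$ is required, as in \cite{LFW}. In the first, lower $v_3$ slightly and raise $v_2$, with $\alpha_i=1/v_i$, so that $t$ stays equal to $5$. In the second, lower $v_N$ slightly and adjust $\alpha_N$ and $T$. Two steps of the argument in \cite{LFW} account for the discrepancy. Its first part lowers $\alpha_i$ with $F_i$ fixed, which can violate the power limit. Its second part uses the slack in $v_N^2<\beta_N$, which no run has.
\end{remark}

\subsection{A chain of valleys}
We prove (iii). Each valley will offer two ways of driving with almost the same value of $E+wt$ and different durations. Meeting the journey time then encodes a subset sum.

\paragraph{The instance.}
Given non-negative integers $s_1,\dots,s_n,s$ and $r\in\{1,\dots,n\}$, it is NP-hard to decide whether some $I\subseteq\{1,\dots,n\}$ satisfies
\begin{equation}\label{eq:ss}
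|I|=r,\qquad \sum_{k\in I}s_k=s .
\end{equation}
Indeed, \textsc{Subset Sum} \cite{GJ} with $r$ items reduces to this problem by appending $r$ zeros.

Fix a rational $w\in(1,2)$ with $\theta w(4w-1)<3$. The train has
\[
B=4w-1,\qquad \eta_b=\frac{w+2}{4w-1},\qquad m=\frac1{1-\eta_b}.
\]
Fix a rational $\zeta\in(0,1)$ with $\zeta^2(w+2+2\eta_bm\zeta)\le w-1$. Besides $\ell$ we use the functions
\begin{align*}
f(y)&=\frac wy+By+y^2-\Big(4w-\frac14\Big)=\frac{(y-\frac12)^2(4w+y)}{y},\\
q(x)&=w\Big(\frac1x-\frac1\zeta\Big)+(w+2)(x-\zeta)+\eta_bm(x^2-\zeta^2).
\end{align*}
We have $f(y)\ge(y-\frac12)^2$ and $f''\ge2$. Since $x-\zeta=-x\zeta(1/x-1/\zeta)$, the choice of $\zeta$ gives $q(x)\ge1/x-1/\zeta\ge0$ on $(0,\zeta]$.

Let $Z=1+s+\sum_ks_k$, $\varepsilon=c(nZ)^{-4}$ and $\delta=\varepsilon Z$. Here $c>0$ is a sufficiently small rational constant that depends only on $w$ and $\zeta$. The constants implied by $O(\cdot)$ below depend only on $w$ and $\zeta$, and not on $c$. Note that
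\begin{equation}\label{eq:small}
\delta\le c,\qquad n\delta^2\le c\,\varepsilon,\qquad n^2\delta^4\le c\,\varepsilon^3,\qquad n\varepsilon^{3/2}\le\sqrt c\,\varepsilon .
\end{equation}
Put
\[
z_k=\tfrac12+\varepsilon s_k,\qquad w_k=w+\frac{w\,f(z_k)}{(w-1)^2}=w+O(\delta^2).
\]
Since $\ell(w)=0$ and $\ell'(w)=-(w-1)^2/w$, Taylor's formula gives
\begin{equation}\label{eq:tie}
\ell(w_k)+f(z_k)=O(\delta^4).
\end{equation}

The line has $2n+2$ segments. Their speeds are named, in order, $y_0,x_1,y_1,\dots,x_n,y_n,x_{n+1}$, and their data are as follows.
\[
\begin{array}{c|cccc}
\text{speed}&y_0&x_k\ (1\le k\le n)&y_k\ (1\le k\le n)&x_{n+1}\\ \hline
V_i&1&w_k&1&\zeta\\
a_i&0&-4m-2B&m(w_k^2-z_k^2)-Bz_k&-4m-2B
\end{array}
\]

\paragraph{The energy of a run.}
The effort is positive on the first segment and negative on the segment of each $x_k$. On the segment of $y_k$, $k\ge1$, it equals $\Phi_k(x_k,y_k)$, where
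\[
\Phi_k(x,y)=m(y^2-z_k^2)+B(y-z_k)+m(w_k^2-x^2).
\]
On these last segments we write $\phi(F)=F+\max\{0,-F/m\}$. Collecting terms, with $m(1-\eta_b)=1$, $\eta_bB=w+2$ and \eqref{eq:ell}, we find that every run satisfies
\begin{equation}\label{eq:dec}
E+wt=K+f(y_0)+\sum_{k=1}^n\Gamma_k(x_k,y_k)+q(x_{n+1}),
\end{equation}
where $K$ is a rational constant computable in polynomial time and
\[
\Gamma_k(x,y)=\ell(x)+f(y)+\max\{0,-\Phi_k(x,y)/m\}.
\]
We have $\Phi_k(1,\frac12)>0$ and $\Phi_k(w_k,z_k)=0$. So $\Gamma_k(1,\frac12)=0$, and $\Gamma_k(w_k,z_k)=O(\delta^4)$ by \eqref{eq:tie}.

Let $d_k(x,y)$ be the Euclidean distance from $(x,y)$ to the nearer of $(1,\frac12)$ and $(w_k,z_k)$. We claim that, for some $c_1>0$ depending only on $w$,
\begin{equation}\label{eq:growth}
\Gamma_k(x,y)\ge c_1d_k(x,y)^2-O(\delta^4)\qquad(0<x\le w_k,\ 0<y\le1).
\end{equation}
Choose $w'\in(1,w)$ and $c_0\in(0,1]$ such that $\ell'(x)\le-4c_0x$ whenever $|x-w|\le w-w'$. If $x\le w'$, then $\ell(x)\ge(x-1)^2(w-w')/w'$ and $f(y)\ge(y-\frac12)^2$, which gives \eqref{eq:growth}. If $w'\le x\le w_k$, then
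\begin{align*}
\ell(x)&\ge\ell(w_k)+2c_0(w_k^2-x^2),\\
f(y)&\ge f(z_k)+f'(z_k)(y-z_k)+(y-z_k)^2,\\
\max\{0,-\Phi_k/m\}&\ge\tfrac12c_0\max\{0,z_k-y\}-c_0(w_k^2-x^2).
\end{align*}
The last line is trivial for $y\ge z_k$. For $y<z_k$ it follows from $\max\{0,-\Phi_k/m\}\ge-c_0\Phi_k/m$ and $z_k+y\ge\frac12$. Now $f'(z_k)=O(\delta)$, so $0\le f'(z_k)\le c_0/2$. Adding the three lines yields
\[
\Gamma_k(x,y)\ge\Gamma_k(w_k,z_k)+c_0(w_k^2-x^2)+(y-z_k)^2 .
\]
As $w_k^2-x^2\ge(w_k-x)^2$, this proves \eqref{eq:growth}.

\paragraph{The reduction.}
For $I\subseteq\{1,\dots,n\}$, let $\pi_I$ be the run with $y_0=\frac12$ and $x_{n+1}=\zeta$ in which $(x_k,y_k)$ equals $(w_k,z_k)$ for $k\in I$ and $(1,\frac12)$ otherwise. Put
\[
T_0=t(\pi_\emptyset)=2+3n+1/\zeta,\qquad \tau=1-1/w,\qquad T=T_0-r\tau-4\varepsilon s .
\]
Since $1-1/w_k=\tau+O(\delta^2)$ and $2-1/z_k=4\varepsilon s_k+O(\delta^2)$,
\begin{equation}\label{eq:time}
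T-t(\pi_I)=(|I|-r)\tau+4\varepsilon\Big(\sum_{k\in I}s_k-s\Big)+O(n\delta^2).
\end{equation}
If $|I|=r$, this difference is $O(\delta)$ and can be removed by changing $y_0$. So Model A is feasible.

Suppose that $I$ satisfies \eqref{eq:ss}. Then the required change in $y_0$ is $O(n\delta^2)$. By \eqref{eq:dec} and \eqref{eq:small}, the resulting run has
\[
E\le K-wT+O(n^2\delta^4)\le K-wT+\varepsilon^3/2 .
\]

Conversely, suppose that some run with $t=T$ has $E\le K-wT+\varepsilon^3$. By \eqref{eq:dec}, \eqref{eq:growth} and \eqref{eq:small}, each of
\[
(y_0-\tfrac12)^2,\qquad d_k(x_k,y_k)^2,\qquad 1/x_{n+1}-1/\zeta
\]
is $O(\varepsilon^3)$. Let $I$ be the set of $k$ for which the nearer point is $(w_k,z_k)$. Then $T-t(\pi_I)=O(n\varepsilon^{3/2})$. By \eqref{eq:time} and \eqref{eq:small},
\[
\Big|(|I|-r)\tau+4\varepsilon\Big(\sum_{k\in I}s_k-s\Big)\Big|=O(\sqrt c\,\varepsilon)<\varepsilon .
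\]
Since $5\delta<\tau$ for small $c$, this forces first $|I|=r$ and then $\sum_{k\in I}s_k=s$.

So the optimal value is at most $K-wT+\varepsilon^3/2$ if \eqref{eq:ss} has a solution, and exceeds $K-wT+\varepsilon^3$ if it has none. All the data, and $\varepsilon$, are rationals of polynomial length.

\paragraph{The range of the journey time.}
Put $\lambda=\theta\lambda_{\rm C}=\theta(4w-1)V^2/3$. Since $V=w+O(\delta^2)$ and $\theta w(4w-1)<3$, the difference $w-\lambda$ is at least a positive constant independent of $c$ and of the input. By \eqref{eq:dec} and \eqref{eq:growth}, and because $T\le T_0-\tau$, every run with $t\le T$ satisfies
\[
E+\lambda t\ge K-O(n\delta^4)-(w-\lambda)(T_0-\tau)>K-(w-\lambda)T_0 ,
\]
after decreasing $c$ in terms of $\theta$ if necessary. The right side is the value of $E+\lambda t$ at $\pi_\emptyset$. Hence every run that minimizes $E+\lambda t$ has $t>T$, and so $T<T^*(\theta\lambda_{\rm C})$. \qed

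\section{Conclusions}\label{sec:concl}
The relaxation of \cite{FWL,LFW} can lose exactness through the braking power limit and through the linear Davis term. Under Assumptions~\ref{as:1} and~\ref{as:2}, a backward pass over the speed limits removes the first obstacle. The second is then absent whenever the price of time is at least $BV^2/\eta_t$, and one further cone per segment lowers this threshold to $BV^2/(3\eta_t)$. In that range a single second-order cone program decides feasibility and returns the unique optimal run.

With any smaller constant the problem itself is NP-hard. This is a worst-case statement over trains and tracks, and it concerns solutions of high accuracy. On a particular line Model C may remain exact for longer journeys, and we do not claim that the two assumptions are the weakest possible.

\end{document}
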